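# Packet filter placement with free routing: A square-root law for k-connected networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Armbruster, Smith and Park studied how to place route-based packet filters so that no spoofed packet reaches its destination, given the routing. We ask how many filters are needed when the operator also chooses the routes. The network is undirected and $k$-vertex-connected, $t$ hosts all communicate with one another, the remaining nodes only forward packets, and routes may have any length. One filter can protect $k$ hosts, which suggests that about $t/k$ filters suffice. We prove that the worst case is instead $(1+o(1))\,t/\sqrt{2k}$ as $k\to\infty$, uniformly for $t\ge 2k$ and regardless of the number of routers. For $k<t\le 2k$ it has order $\sqrt{t-k}$. The results hold for both maximal and semi-maximal filters. They follow from an asymptotically sharp bound on the number of disjoint subdivided stars needed to cover $t$ prescribed nodes of a $k$-connected graph, with each prescribed node a center or a leaf.

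*Keywords:* Combinatorial optimization; Route-based packet filtering; Vertex connectivity; Disjoint paths; Connected domination

## 1. Introduction

A spoofed denial of service attack conceals its origin by placing false source addresses in its packets. Route-based filtering, proposed by Park and Lee [10], discards a packet that arrives on a link inconsistent with its declared source. Armbruster, Smith and Park [2] formulated the problem of attaining *perfect security* with the fewest filters. They proved it NP-hard, and showed that when all nodes communicate, an optimal solution consists of all transit nodes and a vertex cover of the links that remain.

In that work the routing is part of the input. Within one administrative domain, however, the operator who installs the filters also controls the routes, and the choice can matter greatly. A complete graph on $t$ hosts needs $t-1$ filters under direct routing, but only one if all traffic passes through a single host. Networks are commonly built with redundant paths in order to survive failures. We ask how many filters this redundancy is guaranteed to save.

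Two known results point to an answer near $t/k$ for a $k$-connected network. By the fan lemma [6], any node can be joined to any $k$ other hosts by otherwise disjoint paths, and one filter at that node authenticates them all. Moreover, if every node is a host, it suffices to filter a connected dominating set, and Caro, West and Yuster [3] showed that one of size $(1+o(1))\,t\ln k/k$ exists.

We show that this answer is wrong once the network contains routers, meaning nodes that only forward packets. For $t\ge 2k$, the correct worst case is asymptotic to $t/\sqrt{2k}$. To see the obstruction, place half of the hosts in a core and the rest in blocks of size $m$, each attached through its own routers to $k$ core hosts. A filter in a block serves $m$ hosts. A filter in the core serves one host from each of about $k/m$ adjacent blocks. At $m=\sqrt k$, neither choice serves more than about $\sqrt k$ of the outer hosts. Our main task is to prove that no network is asymptotically worse than a refinement of this example.

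The underlying graph problem is to cover the hosts by few disjoint subdivided stars, or *spiders*. Klein and Ravi [8] showed that in a connected graph this can be done with at least two hosts per spider. Chuzhoy and Khanna [5] extended spider decompositions to higher connectivity (see also Chekuri and Korula [4]), but their theorem puts each terminal in $k$ spiders and does not make the spiders few. The covering problem is also a node-capacitated form of simultaneous source location, for which Andreev et al. [1] give algorithms. Apart from the two cases in the second paragraph above, we know of no earlier bound on its optimum that improves with $k$.

Section 2 gives the model and the main result. Section 3 reduces filter placement to the covering problem. Section 4 proves the upper bounds, and Section 5 constructs networks that match them. Section 6 lists open questions.

## 2. Problem description and main result

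### 2.1. Network model

Let $G(N,E)$ be a simple undirected graph, each edge of which supplies an arc in both directions. We assume throughout that $G$ is $k$-connected, with $k\ge1$: it has more than $k$ nodes and stays connected after the deletion of fewer than $k$ nodes. A set $T\subseteq N$ of $t\ge3$ *hosts* is given, and the communication set consists of all ordered pairs of distinct hosts. The other nodes are *routers*.

A routing assigns a nonempty set $R(o,d)$ of paths to each communicating pair. It is destination-based, so a packet addressed to $d$ that reaches a node on some route to $d$ may continue along that route.

A filter can be placed at any node. Consider a packet with declared source $s$ and destination $d$ that enters a filter on arc $a$. A *maximal* filter accepts it if and only if $a$ lies on a path of $R(s,d)$. A *semi-maximal* filter accepts it if and only if $a$ lies on a route from $s$ to some destination. As in [2], a host that carries a filter cannot forge, and a packet whose declared addresses do not form a communicating pair is dropped. Security is *perfect* if, for all distinct hosts $o,s,d$, no packet sent by $o$ with declared source $s$ can reach $d$.

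Only hosts originate packets. This is the convention of the integer program (3) in [2]. Lemma 4(ii) of [2], which requires a filter at every intermediate node, lets such nodes originate attacks as well. Our results do not concern that variant.

### 2.2. Optimal filter placement with free routing

Let $f_M$ and $f_S$ be the least numbers of maximal and semi-maximal filters, respectively, that give perfect security under some routing. Clearly $1\le f_M\le f_S$. For $t>k$, define

$$
\mu=\max_{k\le x\le t}\sqrt{\frac{2x(t-x)}{k}}=
\begin{cases}\sqrt{2(t-k)}, & t\le 2k,\\[2pt] t/\sqrt{2k}, & t\ge 2k.\end{cases}
$$

**Proposition 1.** *Let $t>k$.*

(i) *Every $k$-connected network with $t$ hosts satisfies $f_S\le 24\mu$ and $f_S\le\mu+O(t/k^{4/7})$, where the implied constant is absolute.*

(ii) *Some $k$-connected network with $t$ hosts satisfies $f_M\ge\max\{\mu/8,\ \mu-7t/k^{3/4}\}$.*

Thus the worst case has order $\mu$ for all $t>k$. For $t\ge2k$ it equals $(1+O(k^{-1/14}))\,t/\sqrt{2k}$ with either type of filter. We have not optimized the constants 24 and 8 or the error term, and the second bound in (i) is informative only for very large $k$.

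If $t\le k+1$, a single filter suffices by the fan lemma. We assume $t>k$ from now on.

## 3. Reduction to a covering problem

### 3.1. Hubs and feeders

For $H\subseteq N$, a *feeder system* is a family of node-disjoint paths in $G-H$, one starting at each host outside $H$, each ending at a neighbor of $H$. A path may consist of a single node. By disjointness, each feeder contains exactly one host.

If a feeder system exists, we call $H$ a *hub set*. Let $\sigma$ be the least size of a hub set, so that $\sigma\le t$. Equivalently, $\sigma$ is the least number of disjoint spiders that cover $T$ with every host a center or a leaf.

Given a feeder system, a node is *free* if it lies on no feeder. An *island* is a component of the subgraph induced by the free nodes that contains a node of $H$.

**Lemma 2.** *We have $\sigma\le f_M+1$. If $H$ has a feeder system with only one island, then $f_S\le|H|$.*

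**Proof.** Suppose that maximal filters on $H$ give perfect security under some routing. Fix a host $d$. For each host $o\notin H\cup\{d\}$, choose $P_o\in R(o,d)$, and let $Q_o$ be the part of $P_o$ preceding its first node in $H\cup\{d\}$.

Suppose that $Q_o$ meets $Q_s$ for some $s\ne o$. Let $x$ be the first node of $Q_o$ on $P_s$. A packet from $o$ with declared source $s$ can follow $P_o$ to $x$ and then follow $P_s$. It meets no filter up to and including $x$, and every later filter accepts it. This contradicts perfect security. Hence the paths $Q_o$ form a feeder system for $H\cup\{d\}$.

For the second claim, take a spanning tree of the island and attach the last node of each feeder to an adjacent node of $H$. Route all traffic along the resulting tree, and filter $H$. For a host $o\notin H$, the arc from its feeder into $H$ lies on every route from $o$ and on no route from another source. The semi-maximal filter at its head therefore drops every forged packet from $o$. □

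### 3.2. Connecting the hubs

For a hub set $H$, let $\nu(H)$ be the least number of islands over all feeder systems. The next proof measures progress by the number of edges outside a fixed fan, a standard device in linkage arguments [6].

**Lemma 3.** *Every hub set $H$ has a feeder system with $\nu(H)$ islands in which each island $I$ is adjacent to at least $k+1-|I\cap H|$ feeders.*

**Proof.** Start with any system having $\nu(H)$ islands. We show how to make one island $I$ satisfy the bound without changing the other islands or the feeders adjacent to them, where feeders are identified by their hosts. The islands can then be treated in turn.

Fix $a\in I\cap H$. By the fan lemma, fix $k$ paths from $a$ to distinct nodes of $(T\cup H)\setminus\{a\}$ that are disjoint except at $a$. The *stem* of a fan path is its longest initial segment of free nodes. Join each node of $(I\cap H)\setminus\{a\}$ to the union of the stems by a shortest path within $I$. If this path ends at a node other than $a$, call the stem containing that node *reserved*.

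At least $k+1-|I\cap H|$ stems are unreserved, and these contain no node of $H$ other than $a$. Every free host belongs to $H$. Hence an unreserved stem is not a whole fan path, and the next node of its fan path lies on a feeder. If all these feeders are distinct, we are done.

Otherwise, two unreserved stems $F,F'$ lead to nodes $y,y'$ of one feeder $P$, with $y$ preceding $y'$. Replace the part of $P$ after $y$ by $F-a$, traversed backward. This gives a new feeder system. The nodes of $I\cap H$ remain joined to $a$ through the reserved stems, and the released part of $P$ is joined to $a$ through $F'$.

The other islands remain free and connected. By the minimality of $\nu(H)$, none of them is adjacent to a released node. They and their adjacent feeders are therefore unchanged.

The segment of $P$ from $y$ to $y'$ joins two fan paths and avoids $a$, so it contains an edge outside the fan. All new feeder edges belong to the fan. The number of feeder edges outside the fan has thus decreased, and repeating the step with the same fan must terminate. □

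**Proposition 4.** *We have*

$$
\sigma-1\le f_M\le f_S\le\min\Big\{3\sigma-2,\ \sigma+\frac tk\,(2\ln k+13)\Big\}.
$$

**Proof.** Start with a minimum hub set $H$. To *promote* a host is to add it to $H$ and release its feeder. The released nodes join an existing island. By Lemma 2, it suffices to reach one island by promotions.

Two promotions always suffice to reduce the number of islands. Assign each feeder to an island adjacent to its last node, and call an island together with its assigned feeders a *territory*. A shortest path between different territories has only free interior nodes. Promoting the hosts of any feeders that contain its ends merges two islands. This proves $f_S\le3\sigma-2$.

For the other bound, note that $|H|\le2t$ throughout. Suppose that $\nu=\nu(H)\ge6t/k$. Lemma 3 gives at least $\nu k-2t$ adjacent pairs of an island and a feeder. Some feeder is then adjacent to at least $\nu k/t-2$ islands, and promoting its host leaves at most

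$$
\nu-\nu k/t+3\le\nu\,(1-k/(2t))
$$

islands. Initially $\nu\le t$, so at most $(2t/k)\ln k+1$ such promotions bring $\nu$ below $6t/k$. Fewer than $12t/k$ further promotions leave one island. □

## 4. Upper bounds for k-connected networks

### 4.1. Cuts and gains

For $Y\subseteq N$, let $\Gamma(Y)$ be the set of nodes outside $Y$ with a neighbor in $Y$, and let $\Gamma[Y]=Y\cup\Gamma(Y)$. Define

$$
\partial Y=\Gamma[Y]\setminus(Y\setminus T),\qquad \varphi(Y)=|\partial Y|,\qquad r(H)=\min_{Y\supseteq H}\varphi(Y).
$$

Thus $\partial Y$ consists of $\Gamma(Y)$ and the hosts in $Y$. Put

$$
D(Y,Z)=(\Gamma[Y]\cap\Gamma[Z])\setminus((Y\cap Z)\setminus T).
$$

Inclusion–exclusion gives

$$
\varphi(Y)+\varphi(Z)=\varphi(Y\cup Z)+|D(Y,Z)|,\qquad D(Y,Z)\supseteq\partial(Y\cap Z).\tag{1}
$$

In particular, $\varphi$ is submodular. Call $Y\supseteq H$ a *minimizer* for $H$ if $\varphi(Y)=r(H)$. By (1), if $H\subseteq H'$, the union of a minimizer for $H$ and one for $H'$ is a minimizer for $H'$. Hence $H$ has a largest minimizer $Y(H)$, and $Y(H)\subseteq Y(H')$.

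**Lemma 5.** *The value $r(H)$ is the maximum number of disjoint paths from $T$ to $\Gamma[H]$. The set $H$ is a hub set if and only if $r(H)=t$. If $H$ contains a host, then $r(H)\ge k$.*

**Proof.** For $Y\supseteq H$, the first node in $\Gamma[Y]$ of any such path belongs to $\partial Y$. Conversely, suppose that $X$ meets all such paths. Let $Z$ consist of the nodes outside $X$ that are not joined to a host in $G-X$. Then $Z\cap T=\emptyset$ and $\Gamma[Z\cup H]\subseteq Z\cup X$, so $\varphi(Z\cup H)\le|X|$. Menger's theorem gives the first claim.

The second follows by stopping each path at its first node in $\Gamma[H]$, with hosts in $H$ contributing one-node paths. For the third, a nonempty $Y$ has either $|\Gamma(Y)|\ge k$ or $\Gamma[Y]=N$. In the latter case $T\subseteq\partial Y$. □

Define the *largest gain* at $H$ by

$$
g(H)=\max_{v\in N}\ r(H\cup\{v\})-r(H).
$$

Let $c(H)$ be the least number of nodes that must be added to $H$ to obtain a hub set. We shall show that if $c(H)$ is large, then so is $g(H)$.

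### 4.2. A counting lemma

Fix a nonempty set $H_0$, and write $r_0=r(H_0)$ and $g_0=g(H_0)$. Choose $r_0$ disjoint paths from $T$ to $\Gamma[H_0]$, each containing just one host, and call them *threads*. Let $U$ be the set of the $t-r_0$ hosts on no thread.

For $Y\supseteq H_0$, the set $\partial Y$ meets every thread and contains $U\cap\Gamma[Y]$. Therefore

$$
|U\cap\Gamma[Y]|\le\varphi(Y)-r_0.\tag{2}
$$

For $b\in U$, put $S_b=Y(H_0\cup\{b\})$. Then $\varphi(S_b)\le r_0+g_0$, so $\Gamma[S_b]$ contains at most $g_0$ hosts of $U$.

A *chain* over $H\supseteq H_0$ is a sequence $b_1,\dots,b_m\in U$ such that

$$
b_i\notin\Gamma[Y_{i-1}]\quad(1\le i\le m),\qquad\text{where }Y_i=Y(H\cup\{b_1,\dots,b_i\}).
$$

Its members are distinct. By (2), the number of ways to extend it by one host is at least $t-r(H\cup\{b_1,\dots,b_m\})$. Write $S_i$ for $S_{b_i}$, and note that $S_i\subseteq Y_i$.

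**Lemma 6.** *Consider a chain of length $m$ over $H$, and let $L\ge1$. Call $i$ shallow if $b_i\in\Gamma[S_j]$ for fewer than $L$ indices $j$. If $m'$ indices are shallow, then*

$$
km'\le(g(H)+3L)\,r_0+7g_0m.
$$

**Proof.** Write $g=g(H)$, and put $P_i=S_i\setminus\Gamma[Y_{i-1}]$. These sets are disjoint, since $P_i\subseteq Y_i\setminus Y_{i-1}$. We bound their boundaries from above in three steps, and then use connectivity to bound them from below.

*Step 1. Each node $x$ belongs to $\Gamma(P_i)$ for at most $g$ indices $i$.*

Let $S=Y(H\cup\{x\})$ and $\psi_i=|D(S,Y_i)|$. By (1),

$$
\psi_0\ge\varphi(S\cap Y_0)\ge r(H).
$$

Also $\varphi(S\cup Y_m)\ge\varphi(Y_m)$, so (1) gives $\psi_m\le\varphi(S)\le r(H)+g$.

For a given $i$, put

$$
Y'=Y_{i-1}\cup(S\cap Y_i),\qquad A=\Gamma[Y_{i-1}]\cup(\Gamma[S]\cap\Gamma[Y_i]).
$$

Then $A\supseteq\Gamma[Y']$. Since $Y_{i-1}\subseteq Y_i$, we have

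$$
\begin{aligned}
\psi_i-\psi_{i-1}&=\big(|A|-|\Gamma[Y_{i-1}]|\big)-\big(|Y'\setminus T|-|Y_{i-1}\setminus T|\big)\\
&=\big(|A|-|\Gamma[Y']|\big)+\big(\varphi(Y')-\varphi(Y_{i-1})\big).
\end{aligned}
$$

Both terms in the last line are nonnegative. If both vanish, then $Y'=Y_{i-1}$ because $Y_{i-1}$ is a largest minimizer, and hence $A=\Gamma[Y_{i-1}]$. This is impossible when $x\in\Gamma(P_i)$, because a neighbor of $x$ in $P_i$ lies in $A\setminus\Gamma[Y_{i-1}]$. Each such index thus raises $\psi$ by at least one, which proves Step 1.

*Step 2. Let $W$ be the set of nodes lying in at least $L$ of $S_1,\dots,S_m$. Then $|\Gamma(W)|\le r_0+g_0m$.*

We use the usual level-set inequality for submodular functions [9]. For $1\le\ell\le m$, let $W_\ell$ contain the nodes lying in at least $\ell$ of the sets $S_j$. A node of $\Gamma[W_\ell]$ lies in at least $\ell$ of the sets $\Gamma[S_j]$, and $\sum_\ell|W_\ell\setminus T|=\sum_j|S_j\setminus T|$. Hence

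$$
\sum_\ell\varphi(W_\ell)\le\sum_j\varphi(S_j)\le m(r_0+g_0).
$$

Every $W_\ell$ contains $H_0$, so every term on the left is at least $r_0$. Each term is therefore at most $r_0+g_0m$. The set $W$ is either empty or one of the $W_\ell$.

*Step 3. We have $\sum_i|\Gamma(P_i)\setminus W|\le(g+2L)r_0+6g_0m$.*

Put $D_i=D(S_i,Y_{i-1})$. A node of $\Gamma(P_i)$ outside $S_i$ lies in $\partial S_i$. One inside $S_i$ lies in $\Gamma[Y_{i-1}]$, but not in $Y_{i-1}$, since it has a neighbor in $P_i$. Thus

$$
\Gamma(P_i)\subseteq\partial S_i\cup D_i.
$$

By (1), $|D_i|\le\varphi(S_i)\le r_0+g_0$. Both $\partial S_i$ and $D_i\supseteq\partial(S_i\cap Y_{i-1})$ meet every thread.

Call a thread *regular for $i$* if it meets each of these two sets exactly once. At most $2g_0$ threads are not regular for $i$. Each of the two sets therefore has at most $3g_0$ nodes off the regular threads. Such nodes contribute at most $6g_0m$ to the sum.

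On a thread regular for $i$, let $z_i$ be the node in $\partial S_i$. It is the first node of the thread in $\Gamma[S_i]$. All later nodes lie in $S_i$. Indeed, the last node lies in $\Gamma[H_0]\subseteq\Gamma[S_i]$, and a walk backward from it stays in $S_i\setminus T$ until it meets $\partial S_i$.

Now fix a thread. Consider the pairs $(i,x)$ for which the thread is regular for $i$ and contains $x\in\Gamma(P_i)\setminus W$. If there are any, let $x^*$ be the last node of the thread occurring in a pair.

Since $x^*\notin W$, fewer than $L$ indices have $x^*\in S_i$, and each occurs in at most two pairs. For any other pair $(i,x)$, the node $x^*$ does not come after $z_i$, whereas $x\in\Gamma[S_i]$ lies between $z_i$ and $x^*$. Hence $x=x^*$, and Step 1 allows at most $g$ such pairs. Each thread contributes at most $g+2L$, which proves Step 3.

To finish, let $i$ be shallow and put $Q_i=P_i\setminus\Gamma[W]$. Then $b_i\in Q_i$, since every node of $\Gamma[W]$ lies in at least $L$ of the sets $\Gamma[S_j]$. Also $\Gamma[Q_i]$ misses the nonempty set $H_0$. Thus $\Gamma(Q_i)$ separates $G$ and has at least $k$ nodes. Finally,

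$$
\Gamma(Q_i)\subseteq(\Gamma(P_i)\setminus W)\cup(P_i\cap\Gamma(W)).
$$

Sum over the shallow indices. The disjointness of the $P_i$ and Steps 2 and 3 give

$$
km'\le(g+2L+1)\,r_0+7g_0m.
$$

This completes the proof. □

### 4.3. An explicit bound

A *greedy step* adds a node of largest gain to the current set. The total gain of any sequence of such steps starting from $H$ is at most $t-r(H)$.

**Proposition 7.** *Every nonempty $H$ satisfies $c(H)\le\sqrt{28\,t\,(t-r(H))/k}$. Consequently,*

$$
f_S\le1+16\sqrt{t(t-k)/k}\le24\mu.
$$

**Proof.** We first show that

$$
k\,c(H)\le14\,t\,g(H).\tag{3}
$$

Assume that $r(H)<t$, and take $H_0=H$ and $g=g(H)$. Extend a chain until adding it to $H$ gives a hub set. Its length satisfies $c(H)\le m\le t-r_0$. We have $g\ge1$, because $b_1\notin Y(H)$.

Each $\Gamma[S_j]$ contains at most $g$ members of the chain. With $L=2g$, at least half of the indices are therefore shallow. Lemma 6 gives $km/2\le7g(r_0+m)\le7gt$, which proves (3).

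Now take greedy steps from $H$, and write $c=c(H)$. After $j<c$ steps, at least $c-j$ nodes are still needed. By (3), the next gain is at least $k(c-j)/(14t)$. Summing gives $t-r(H)\ge kc^2/(28t)$.

Taking $H$ to be one host yields $\sigma\le1+\sqrt{28\,t(t-k)/k}$. The remaining claims follow from $f_S\le3\sigma-2$, $t(t-k)/k\le2\mu^2$ and $\mu\ge\sqrt2$. □

**Remark 8.** This bound can be attained in polynomial time. The function $r$ is computed by maximum flow, and $Y(H)=\{v:r(H\cup\{v\})=r(H)\}$. After each number $j$ of greedy steps from one host, compute a completing chain, of length $m_j$ say, and keep the solution minimizing $j+m_j$. The proof of (3) bounds $km_j$, so the same summation applies. Then merge the islands by promoting at most two hosts at a time.

### 4.4. The leading constant

To remove the factor 14 in (3), we choose a chain in which almost every index is shallow, with $L$ much smaller than $\sqrt k$.

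**Proposition 9.** *We have $\sigma\le\mu+O(t/k^{4/7})$.*

**Proof.** Put $\varepsilon=k^{-1/14}$ and $\tau=t/\sqrt k$, so that $\varepsilon\tau=t/k^{4/7}\ge1$. We may assume $\varepsilon\le1/100$, since $\sigma\le t$ covers bounded $k$.

Starting from one host, take greedy steps while the largest gain exceeds $\sqrt k/\varepsilon$. The resulting set $H_0$ satisfies

$$
|H_0|\le1+\varepsilon\tau,\qquad g_0\le\sqrt k/\varepsilon,\qquad r_0\ge k.
$$

We claim that every $H\supseteq H_0$ satisfies

$$
\min\{c(H),\tau\}\le\frac{g(H)\,r_0}{k}+29\varepsilon\tau.\tag{4}
$$

Call $b\in U$ *popular* if $b\in\Gamma[S_{b'}]$ for more than $\sqrt k/\varepsilon^3$ hosts $b'\in U$. Each $\Gamma[S_{b'}]$ contains at most $g_0$ hosts of $U$, so at most $\varepsilon^2t$ hosts are popular.

Build a chain over $H$ from unpopular hosts. Stop as soon as its length $m$ satisfies $m\ge\tau$ or

$$
r(H\cup\{b_1,\dots,b_m\})\ge t-2\varepsilon^2t.
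$$

Until then, more than $\varepsilon^2t$ unpopular hosts are available as the next member $b_i$. The number of pairs $(j,b)$ with $j<i$, $b\in U$ and $b_j\in\Gamma[S_b]$ is at most $\tau\sqrt k/\varepsilon^3=t/\varepsilon^3$. We may thus choose $b_i$ so that $\Gamma[S_i]$ contains at most $\varepsilon^{-5}$ earlier members. It contains no later member, because $S_i\subseteq Y_i$.

Each $\Gamma[S_i]$ therefore contains at most $2\varepsilon^{-5}$ members of the chain. Take $L=\varepsilon^{-6}=\varepsilon\sqrt k$. At most $2\varepsilon m$ indices are not shallow. Since $g_0/k\le\varepsilon$, Lemma 6 gives

$$
(1-2\varepsilon)m\le g(H)r_0/k+3\varepsilon\tau+7\varepsilon m.
$$

As $m\le2\tau$, we obtain $m\le g(H)r_0/k+21\varepsilon\tau$. Either $m\ge\tau$, or Proposition 7, applied to $H\cup\{b_1,\dots,b_m\}$, gives $c(H)\le m+\sqrt{56}\,\varepsilon\tau$. In both cases (4) follows.

Now put $a=\min\{c(H_0),\tau\}-29\varepsilon\tau$, and take greedy steps from $H_0$. Each step lowers $c$ by at most one. By (4), the gain available after $j$ steps is at least $k(a-j)/r_0$. If $a>0$, summing over the integers $0\le j<a$ gives

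$$
t-r_0\ge\frac{ka^2}{2r_0}.
$$

Hence, in all cases, $a\le\sqrt{2r_0(t-r_0)/k}\le\mu$.

Since $\mu+29\varepsilon\tau\le(1/\sqrt2+0.29)\tau<\tau$, the minimum in the definition of $a$ is $c(H_0)$. Therefore

$$
\sigma\le|H_0|+c(H_0)\le\mu+31\varepsilon\tau.
$$

This completes the proof. □

Propositions 4, 7 and 9 together prove Proposition 1(i).

## 5. Networks that attain the bounds

The example in the introduction has blocks of equal size. To obtain the best constant, we let the sizes form an arithmetic progression.

**Proof of Proposition 1(ii).** Put $x=\max\{k,\lfloor t/2\rfloor\}$ and $u=t-x$. Then

$$
\frac{2xu}{k}\ge\mu^2-\frac1{2k}\ge\max\Big\{\frac34\mu^2,\ (\mu-1)^2\Big\}.\tag{5}
$$

Fix an integer $\lambda\ge1$. Let $q=\lfloor\lambda x/k\rfloor$, and let $p\ge0$ be the largest integer with $q\lambda\,p(p+1)/2\le u$.

Label $x$ hosts by the residues modulo $x$. For $0\le\alpha<q$, let *window* $\alpha$ consist of the $k$ hosts labeled $\alpha k,\dots,\alpha k+k-1$. Since $qk\le\lambda x$, each host lies in at most $\lambda$ windows.

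For each window and each $i=1,\dots,p$, create a *block*. This is a clique on $i\lambda$ new hosts and $k$ new routers, with its routers joined to the window by a perfect matching. The labeled hosts and all hosts not used in blocks form one further clique, the *core*.

After fewer than $k$ nodes are deleted, the core is nonempty and every block retains an intact matching edge. Thus the network is $k$-connected.

We claim that $\sigma\ge qp$. Let $H$ be a hub set with $h$ nodes in the core, of which $h_\alpha$ lie in window $\alpha$. Consider a block of that window that has $i\lambda$ hosts and contains no node of $H$.

The feeders of its hosts cannot enter the core, because every core node is a host. They must end at distinct routers matched to nodes of $H$. Hence $i\lambda\le h_\alpha$, and so at most $h_\alpha/\lambda$ blocks of this window miss $H$. Since $\sum_\alpha h_\alpha\le\lambda h$,

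$$
|H|\ge h+qp-\sum_\alpha h_\alpha/\lambda\ge qp.
$$

By Lemma 2, $f_M\ge\max\{1,qp-1\}$. It remains to choose $\lambda$.

First take $\lambda=1$. Then $q\le u$, so $p\ge1$ and $u<q(p+1)(p+2)/2\le3qp^2$. As $q\ge x/(2k)$, inequality (5) gives

$$
(qp)^2\ge\frac{xu}{6k}\ge\frac{\mu^2}{16}.
$$

Therefore $f_M\ge qp/2\ge\mu/8$.

Next take $\lambda=\lceil k^{1/4}\rceil$. The choice of $p$ gives $(p+2)^2>2u/(q\lambda)$, and $q\ge(\lambda-1)x/k$. By (5),

$$
qp>\sqrt{2uq/\lambda}-2q\ge(\mu-1)\Big(1-\frac1\lambda\Big)-\frac{2\lambda t}{k}\ge\mu-\frac{6t}{k^{3/4}}.
$$

Hence $f_M\ge\mu-7t/k^{3/4}$. The better of the two networks satisfies both bounds. □

**Remark 10.** The order $t/\sqrt k$ persists for $t\ge2k$ in the semi-bipartite topologies of [2], in which no two hosts are adjacent. Take a core clique of $\lfloor t/2\rfloor$ routers. Divide the hosts into $\lceil t/\lceil\sqrt k\rceil\rceil$ groups of size at most $\lceil\sqrt k\rceil$. Join each group completely to its own clique of $k$ routers, and match these cliques to consecutive windows of the core. This network is $k$-connected, and each core node lies in $O(\sqrt k)$ windows.

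At most $t/2$ feeders can contain a core node. Every other host either has a hub in its own block or has a feeder ending next to a core hub. Each hub accounts for $O(\sqrt k)$ such hosts, so $f_M=\Omega(t/\sqrt k)$.

## 6. Summary and future research

We have determined how far vertex connectivity reduces the worst-case cost of perfect security when routes may be chosen freely and only hosts originate packets. For $t\ge2k$ and large $k$, that cost is asymptotic to $t/\sqrt{2k}$. It is much larger than the $O(t\ln k/k)$ filters that suffice when every node is a host. In every individual network, Proposition 4 also shows that maximal filters save only $O((t/k)\log(k+1))$ nodes over semi-maximal ones.

Several questions remain open. Our routes lie on a single tree and may be long, so it would be useful to know how the bound changes under limits on route length or congestion. Our upper bound relies on the symmetry of adjacency, and the corresponding question for strongly $k$-connected directed networks is unresolved. The error terms $t/k^{4/7}$ and $t/k^{3/4}$ do not match, and our estimates do not determine the leading constant when $t$ is very close to $k$. Finally, one may ask how many filters are needed if a secure routing must still exist after some nodes fail.
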